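# Exhaustive Search for Column-Sparse Linear Complementarity Problems: A Threshold at Three Nonzeros under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution with at most $s$ nonzero entries of a linear complementarity problem (LCP) of order $n$ can be found by trying about $n^s$ supports. Sumita, Kakimura and Makino showed that the problem is W[1]-hard even when each column of the matrix has at most three nonzero entries. We prove that, under the Strong Exponential Time Hypothesis (SETH), exhaustive search is asymptotically optimal for these instances. For every $\varepsilon>0$ and all sufficiently large fixed $s$, there is no $O(n^{(1-\varepsilon)s})$-time algorithm, even for integer entries of $O(s\log n)$ bits. Three is the exact threshold: for two nonzero entries per column, we give an algorithm with exponent $2s/3+O(1)$. The lower bound also needs many distinct entries, since the exponent drops to $s/2+O(1)$ when both the column sparsity and the number of distinct entries are bounded.

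## 1 Introduction

An instance $\mathrm{LCP}(M,q)$ of the *linear complementarity problem* consists of $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$. It asks for a real vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^\top(Mz+q)=0. \tag{1}$$

The number $n$ is its *order*, and we write $L$ for its encoding length. The book [9] gives the general theory.

Sumita, Kakimura and Makino [19] studied this problem under three sparsity parameters. The *$s$-support* LCP asks for a solution with at most $s$ nonzero entries. An instance is *$c$-column-sparse* if every column of $M$ has at most $c$ nonzero entries, and *$(r,c)$-sparse* if in addition every row has at most $r$. They solved the $s$-support $(r,c)$-sparse LCP in time $((r+c)rcs)^{O(cs)}$ times a polynomial [19, Theorem 6]. They also showed that the problem is W[1]-hard for $c=3$ when $r$ is unbounded [19, Theorem 8].

This leaves open how much column sparsity alone can save over the $n^sL^{O(1)}$ time of exhaustive search. The hardness proof in [19] starts from the $s$-subset sum problem. That problem needs time $n^{\Omega(s)}$ under the Exponential Time Hypothesis [16], but meet-in-the-middle solves it in roughly $n^{\lceil s/2\rceil}$ steps [11]. It therefore gives no evidence against halving the exponent. Dominating set has a tight lower bound under SETH [16], but its direct encoding as an LCP has dense columns.

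Our main result is that, under SETH, the $s$-support 3-column-sparse LCP has no $f(s)\,n^{(1-\varepsilon)s}L^{O(1)}$-time algorithm, for any $\varepsilon>0$ and any function $f$. It follows that the dependence on $r$ in the algorithm of [19] cannot be lowered to $r^{(1-\varepsilon)s}$, even for $c=3$ and at an arbitrary cost in $s$.

We complement this with two algorithms. For $c=2$, the exponent is at most $2s/3+O(1)$, although the problem remains W[1]-hard. For fixed $c$ and a bounded number of distinct entries, it is at most $s/2+O(1)$. We do not determine whether $2/3$ is optimal for $c=2$. The bounds are collected in Table 1.

**Table 1.** The $s$-support $c$-column-sparse LCP. Factors $f(s)L^{O(1)}$ are suppressed.

| Instances | Upper bound | Hardness |
|---|---|---|
| $c=1$ | polynomial time (Theorem 7) | |
| $c=2$ | $n^{2s/3}$ (Theorem 5) | W[1]-hard (Theorem 8) |
| $c\ge3$ | $n^{s}$ (exhaustive search) | W[1]-hard [19]; **no $n^{(1-\varepsilon)s}$ under SETH** (Theorem 9) |
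| fixed $c$, boundedly many distinct entries | $n^{\lceil s/2\rceil}$ (Theorem 6) | |

The lower bound builds on a method from geometric fine-grained complexity. Williams [20] and Chen [8] pack Boolean vectors into a few numbers and enumerate the acceptable values of an inner product. Saha, Xu and Ye [18], adapting OpenAI's unit-distance construction, improved the packing by using number fields with many split primes. They obtained quadratic lower bounds in every efficiently constructible superconstant dimension. We use the same pack-and-enumerate principle with boxes of integers in totally real fields, as in the sum-product construction of Bloom, Sawin, Schildkraut and Zhelezov [4].

Column sparsity creates a further difficulty. A chosen column spends two entries on receiving a value, which leaves one entry for computing with it. A tight bound also requires almost all of the $s$ columns to carry independent information. Our reduction therefore represents each part of a truth assignment by a *single number that is used once*, as the weight of one arc in a network.

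We write $[n]=\{1,\dots,n\}$ and $T=\{i: q_i<0\}$. For $S\subseteq[n]$, let $R(S)$ be the set of rows with a nonzero entry in some column of $S$. We call $S$ *feasible* if the linear system

$$z\ge0,\quad Mz+q\ge0,\quad z_j=0\ \ (j\notin S),\quad (Mz+q)_j=0\ \ (j\in S) \tag{2}$$

has a solution. The $s$-support LCP thus asks for a feasible set of size at most $s$. The *own row* of $z_j$ is the inequality $(Mz+q)_j\ge0$, which must be tight when $z_j>0$.

The algorithms are in Section 2 and the lower bounds in Section 3. Section 4 constructs the number fields.

## 2 Algorithms

The first two algorithms split a support into two parts, enumerate the parts separately, and search for a compatible pair. For $c=2$, the usual branch-width argument gives parts that interact in only two rows.

▶ **Lemma 1.** *Let $M$ be 2-column-sparse, and let $S$ be an inclusionwise minimal feasible set with $|S|\ge2$. Then $S$ has a partition $(S_1,S_2)$ with $|S_1|,|S_2|\le 2|S|/3$ and $|R(S_1)\cap R(S_2)|\le2$.*

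**Proof.** Let $z$ satisfy (2). By minimality, its support is $S$. Suppose that $My=0$ for a nonzero $y$ supported in $S$. We may assume that $y$ has a negative entry. Moving from $z$ along $y$ until an entry vanishes gives a smaller feasible set. Hence the columns in $S$ are linearly independent.

View these columns as edges, possibly loops or parallel edges, on the vertex set $R(S)$. By independence, no component has more edges than vertices. So each component has at most one cycle.

The *boundary* of an edge set consists of the vertices incident with edges both inside and outside it. We assemble $S$ from single edges by merging two disjoint sets at a time, keeping every boundary of size at most two.

First consider a rooted tree that meets the rest of the graph at most in its root $v$. For each child $u$, assemble the subtree below $u$ recursively and add the edge $uv$. Then merge the results one at a time. The sets formed at $v$ have boundary within $\{v\}$.

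For a component with cycle $v_1,\dots,v_t$, accumulate in order the tree hanging at $v_1$, the edge $v_1v_2$, the tree hanging at $v_2$, and so on, ending with $v_tv_1$. Each boundary lies in some $\{v_1,v_i\}$. Finally, merge the components.

Now undo the merges from $S$, always passing to the larger part. The first set $S_1$ of size at most $2|S|/3$ has size greater than $|S|/3$. Take $S_2=S\setminus S_1$. ◀

We control the overlap of the two parts by color-coding [2]. Let $M$ be $c$-column-sparse, and put $\kappa=(c+1)s$. In time $2^{O(\kappa)}n^{O(1)}$, one can construct a family $\mathcal H$ of maps $[n]\to[\kappa]$ such that every set of size at most $\kappa$ is colored injectively by some member.

▶ **Definition 2.** A *pattern* consists of $h\in\mathcal H$ and sets $A_1,A_2,B_1,B_2\subseteq[\kappa]$ with $A_1\cap A_2=\emptyset$, $|A_1|+|A_2|\le s$ and $h(T)\subseteq B_1\cup B_2$. For $i\in\{1,2\}$, an *$i$-candidate* is a set $X\subseteq[n]$ such that

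- (a) $h$ is injective on $X\cup R(X)$, with $h(X)=A_i$ and $h(R(X))=B_i$;
- (b) every $j\in T$ with $h(j)\in B_i$ belongs to $R(X)$;
- (c) every $j\in X$ with $h(j)\notin B_1\cup B_2$ has $q_j=0$.

Its *key* is the set of elements of $X\cup R(X)$ with colors in $(A_1\cup B_1)\cap(A_2\cup B_2)$. The *constraint* of row $j$ is $(Mz+q)_j=0$ if $h(j)\in A_1\cup A_2$, and $(Mz+q)_j\ge0$ otherwise.

▶ **Lemma 3.**

1. *For every partition $(S_1,S_2)$ of a feasible set of size at most $s$, some pattern makes $S_1$ a 1-candidate and $S_2$ a 2-candidate with the same key, and has $|B_1\cap B_2|=|R(S_1)\cap R(S_2)|$.*
2. *Let $X_1$ and $X_2$ be a 1-candidate and a 2-candidate with the same key, and put $X=X_1\cup X_2$. Then $h$ is injective on $X\cup R(X)$. Moreover, $X$ is feasible if and only if some $z\ge0$ supported in $X$ satisfies the constraints of all rows in $R(X)$.*

**Proof.** For the first part, let $S=S_1\cup S_2$. Choose $h$ injective on $S\cup R(S)$, and set $A_i=h(S_i)$ and $B_i=h(R(S_i))$. Feasibility gives $T\subseteq R(S)$, and $q_j=0$ for $j\in S\setminus R(S)$. All the requirements follow.

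For the second part, an element of $X_1\cup R(X_1)$ and an element of $X_2\cup R(X_2)$ of the same color both lie in the common key. They therefore coincide, which proves injectivity. Consequently, a row of $R(X)$ belongs to $X$ exactly when its color is in $A_1\cup A_2$, so its constraint is the one in (2). A row $j\notin R(X)$ has value $q_j$. This value is nonnegative by (b), and it is zero for $j\in X$ by (c). ◀

Now let $c=2$, and fix a pattern with $|B_1\cap B_2|\le2$. Call a row of $R(X)$ *shared* if its color is in $B_1\cap B_2$, and *private* otherwise. By the standard bound on basic solutions, we can compute $U=2^{L^{O(1)}}$ such that every solvable system (2) has a solution with all entries of $z$ and $Mz+q$ at most $U$.

For a candidate $X$, let $z$ range over the vectors in $[0,U]^n$ that are supported in $X$ and satisfy the constraints of its private rows. For each shared row $j$, let $w_j=0$ if $h(j)\in A_1\cup A_2$, and let $w_j$ range over $[0,U]$ otherwise. For 1-candidates and 2-candidates respectively, define

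$$\Pi_1(X)=\bigl\{((Mz+q)_j)_{j\text{ shared}}\bigr\},\qquad \Pi_2(X)=\bigl\{(w_j-(Mz)_j)_{j\text{ shared}}\bigr\}.$$

We order coordinates by color and pad with zeros, so these sets lie in the plane.

Candidates $X_1,X_2$ with the same key are disjoint and have the same shared rows. Neither touches a private row of the other. Lemma 3 therefore gives

$$X_1\cup X_2\text{ is feasible}\iff \Pi_1(X_1)\cap\Pi_2(X_2)\ne\emptyset. \tag{3}$$

Each $\Pi_i(X)$ is an affine image of a polytope with $O(s)$ variables and constraints. It is thus a union of $2^{O(s)}$ possibly degenerate triangles, computable in time $2^{O(s)}L^{O(1)}$.

Two triangles meet exactly when their sides cross or one contains a vertex of the other. The known trade-offs for segment intersection searching and triangle range searching give the following bound.

▶ **Lemma 4** ([1, 7]). *Fix $\delta>0$. Given $N_1$ red and $N_2$ blue closed, possibly degenerate triangles in the plane, one can find an intersecting red–blue pair, if there is one, in time*
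$$O\bigl(((N_1N_2)^{2/3}+N_1+N_2)(N_1+N_2)^\delta\bigr)$$
*times a polynomial in the bit length of a coordinate.*

**Algorithm for the $s$-support 2-column-sparse LCP** ($s\ge1$)

- **Step 0:** If a set of size at most one is feasible, return a corresponding solution.
- **Step 1:** Perform Steps 2 and 3 for each pattern with $|A_1|,|A_2|\le2s/3$ and $|B_1\cap B_2|\le2$.
- **Step 2:** Enumerate the candidates, triangulate their sets $\Pi_i(X)$, and group the triangles by key.
- **Step 3:** Apply Lemma 4 with $\delta=1/s$ to each group. If triangles of $\Pi_1(X_1)$ and $\Pi_2(X_2)$ meet, solve (2) for $X_1\cup X_2$ and return the solution.
- **Step 4:** Report that no feasible set has size at most $s$.

Correctness follows from Lemma 1, Lemma 3 and (3).

There are $2^{O(s)}n^{O(1)}$ patterns. Fix one, and let $N_{i,K}$ count the triangles of $i$-candidates with key $K$. Then $\sum_KN_{i,K}\le2^{O(s)}n^{|A_i|}\le2^{O(s)}n^{2s/3}$. By the Cauchy–Schwarz inequality,

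$$\sum_K(N_{1,K}N_{2,K})^{2/3}\le\prod_{i=1}^2\Bigl(\sum_KN_{i,K}^{4/3}\Bigr)^{1/2}\le\prod_{i=1}^2\Bigl(\sum_KN_{i,K}\Bigr)^{2/3}\le2^{O(s)}n^{2s/3}.$$

The factor $(N_1+N_2)^\delta$ in Lemma 4 is $O(n)$. This gives our first theorem.

▶ **Theorem 5.** *The $s$-support 2-column-sparse LCP can be solved in time $f(s)\,n^{2s/3}L^{O(1)}$ for some function $f$.*

When there are few distinct entries, the same framework works without geometry.

▶ **Theorem 6.** *If the entries of $M$ and $q$ take at most $\nu$ distinct values, then the $s$-support $c$-column-sparse LCP can be solved in time $f(s,c)\,\nu^{2cs}n^{\lceil s/2\rceil}L^{O(1)}$ for some function $f$.*

**Proof.** Use all patterns with $|A_1|,|A_2|\le\lceil s/2\rceil$. The *signature* of a 2-candidate $X$ consists of the submatrix of $M$ on $R(X)\times X$ and the subvector of $q$ on $R(X)$, both indexed by colors. Up to a factor depending on $s$ and $c$, there are at most $\nu^{2cs}$ signatures.

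By Lemma 3, 2-candidates with the same key and signature are interchangeable. Keep one for each key and signature, and test each 1-candidate against the retained candidates with its key. ◀

For completeness, we also treat $c=1$.

▶ **Theorem 7.** *The $s$-support 1-column-sparse LCP can be solved in polynomial time.*

**Proof.** A *chain* for $i\in T$ is a sequence $i=i_0,i_1,\dots,i_k$ with $k\ge1$ such that $q_{i_{t-1}}M_{i_{t-1}i_t}<0$ for $1\le t\le k$, $q_{i_t}>0$ for $0<t<k$, and $q_{i_k}\le0$. Its columns are $i_1,\dots,i_k$.

Column $i_t$ determines its predecessor $i_{t-1}$, and hence the whole sequence back to $i_0$. So no column repeats, and chains for different elements of $T$ have no column in common.

The support of any solution contains the columns of a chain for each $i\in T$. Indeed, row $i$ needs a column with a positive entry, and each subsequent row with positive $q$-value must be tight and needs a column with a negative entry. Conversely, given one chain for each $i\in T$, we obtain a solution by setting $z_{i_t}=-q_{i_{t-1}}/M_{i_{t-1}i_t}$ along the chains and zero elsewhere. Shortest chains, found by breadth-first search, therefore give a smallest support. ◀

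## 3 Hardness results

We first observe that two nonzero entries per column already suffice for a reduction from subset sum, the problem used in [19] for $c=3$.

▶ **Theorem 8.** *The $s$-support 2-column-sparse LCP is W[1]-hard with respect to $s$.*

**Proof.** Deciding whether exactly $k$ of the integers $a_1,\dots,a_N$ sum to $b$ is W[1]-hard with respect to $k$ [10]. Take $Z>|b|+\sum_j|a_j|$. Introduce variables $z_j$ with own rows $1-z_j\ge0$, a variable $u$ with own row $\sum_j(a_j+Z)z_j-b-kZ\ge0$, and a dummy variable with own row $u-1\ge0$. This instance is 2-column-sparse.

In any solution, each $z_j$ is 0 or 1, and the own row of $u$ is tight. The choice of $Z$ then forces $\sum_jz_j=k$ and $\sum_ja_jz_j=b$. Conversely, such a subset gives a solution with support size $k+1$. ◀

SETH [12, 13] asserts that for every $\lambda>0$ there is a $k$ for which $k$-SAT on $N$ variables has no $O(2^{(1-\lambda)N})$-time algorithm. Our main theorem is the following.

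▶ **Theorem 9.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is an $s_0$ such that, for each fixed $s\ge s_0$, no algorithm decides the $s$-support 3-column-sparse LCP in time $O(n^{(1-\varepsilon)s})$. This holds even when all entries are integers of absolute value at most $n^s$.*

These instances have $L=O(sn^2\log n)$ and at most $n$ nonzero entries per row. Applying the theorem with $\varepsilon/2$ gives the next statement.

▶ **Corollary 10.** *Assume SETH, let $\varepsilon\in(0,1)$, and let $f$ be any function. The $s$-support 3-column-sparse LCP has no $f(s)n^{(1-\varepsilon)s}L^{O(1)}$-time algorithm, and the $s$-support $(r,3)$-sparse LCP has no $f(s)r^{(1-\varepsilon)s}L^{O(1)}$-time algorithm.*

The proof of Theorem 9 passes through a problem on networks.

▶ **Definition 11.** A *list network* is an acyclic directed multigraph $(V,E)$ with a unique source $o$ and a unique sink $t\neq o$, together with a finite nonempty set $W_e$ of positive rationals for each arc $e$. A *selection* picks one $a_e\in W_e$ for every arc. Its *value* is $\sum_P\prod_{e\in P}a_e$, where $P$ ranges over all $o$–$t$ paths.

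The next reduction spends just one support element per arc.

▶ **Lemma 12.** *Given a list network, a rational interval $[\theta_1,\theta_2]$ and an integer $s\ge|E|+2|V|$, one can construct a 3-column-sparse LCP of order $\sum_e|W_e|+O(s)$ that has a solution with support size at most $s$ if and only if some selection has its value in the interval. Every entry is $0$, $\pm1$, $-\theta_1$, $\theta_2$ or a list element.*

**Proof.** Introduce variables $x_v,u_v$ for $v\in V$, and $y_{e,a}$ for $e\in E$ and $a\in W_e$. Abbreviate $Y_e=\sum_ay_{e,a}$. The own rows of $u_o$ and of $u_v$ for $v\ne o$ are, respectively,

$$1-x_o\ge0,\qquad \sum_{e\text{ enters }v}\ \sum_{a\in W_e}a\,y_{e,a}-x_v\ge0. \tag{4}$$

For each $v\ne t$, with outgoing arcs $e_1,\dots,e_j$, impose

$$x_v\le Y_{e_1}\le\dots\le Y_{e_j}\le x_v. \tag{5}$$

Also impose

$$\theta_1\le x_t\le\theta_2,\qquad u_v\ge1\quad(v\in V). \tag{6}$$

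Add $s-|E|-2|V|$ padding variables, each required to be at least 1. Every inequality outside (4) is made the own row of a new dummy variable with a zero column. The $x$-variables, $y$-variables and padding variables have the own row $0\ge0$.

Each $y_{e,a}$ occurs once in (4) and twice in (5). Each $x_v$ occurs once in (4) and twice in (5) or (6). All other variables occur at most once. So the instance is 3-column-sparse.

Consider a solution with support size at most $s$. By (6) and complementarity, all rows in (4) are tight. By (5), $Y_e=x_v$ whenever $e$ leaves $v$. Since the list elements are positive, induction in topological order gives $x_v>0$ for every $v$. Thus every arc has a positive $y$-variable.

The $x$-variables, $u$-variables and padding variables occupy $s-|E|$ places in the support. Hence each arc $e$ has exactly one positive variable $y_{e,a_e}$. Now (4) reads $x_o=1$ and $x_v=\sum_{e=(v',v)}a_ex_{v'}$. So $x_t$ is the value of the selection $(a_e)$, and it lies in the interval by (6).

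Conversely, take a selection with value in the interval. Define $x$ by the same recurrence, set $y_{e,a_e}=x_v$ for each arc $e$ leaving $v$, and set the $u$-variables and padding variables to 1. With all other variables zero, this is a solution with support size $s$. ◀

We next need numbers that behave like long vectors under addition and multiplication. A totally real number field $F$ of degree $d$ has $d$ embeddings $\sigma_1,\dots,\sigma_d:F\to\mathbb R$. Write $\sigma=(\sigma_1,\dots,\sigma_d)$, let $\mathcal O_F$ be the ring of integers, and put

$$\Lambda(H)=\{\alpha\in\mathcal O_F:\ |\sigma_p(\alpha)|\le H\text{ for all }p\}.$$

Every nonzero $\alpha\in\mathcal O_F$ satisfies $\prod_p|\sigma_p(\alpha)|\ge1$, because its norm is a nonzero integer. The following lemma is proved in Section 4.

▶ **Lemma 13.** *There is an absolute integer constant $\rho\ge1$ with the following property. Given an integer $D\ge1$, one can construct in time $2^{O(D)}$ a totally real field $F$ of degree $d\in[D,2D]$ such that*

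- *(a) every open axis-parallel cube of side $4\rho$ in $\mathbb R^d$ meets $\sigma(\mathcal O_F)$;*
- *(b) for every integer $H\ge1$, the set $\Lambda(H)$ has at most $(2H+1)^d$ elements and can be listed in time $(2H)^{O(d)}$.*

*Arithmetic in $F$ and comparisons of $\sigma_p(\alpha)$ with rationals take time polynomial in $d$ and the operand lengths.*

The central step encodes a formula in a network with about $m^3$ arcs, almost all of which are reserved for pieces of the assignment.

▶ **Lemma 14.** *There is an absolute constant $C$ with the following property. Fix positive integers $k,\Delta$ and $m>\chi:=k\Delta$, and put $\mu=C\chi^3(\log m)/m$. Let $\varphi$ be a $k$-CNF formula on $N\ge m^3$ variables, each occurring in at most $\Delta$ clauses. In time $O(2^{\mu N})$ one can construct a list network and at most $2^{\mu N}$ intervals such that*

1. *$|E|+2|V|\le(m+\chi+6)^3$, and each list has at most $2^{\lceil N/m^3\rceil}$ elements;*
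2. *all list elements and interval endpoints lie in $[-2,2]$ and have a common denominator $Q\le2^{\mu N}$;*
3. *$\varphi$ is satisfiable if and only if the value of some selection lies in one of the intervals.*

**Proof.** We may assume that clauses are nonempty and contain no variable twice. Put $\ell=\lceil N/m^3\rceil\le2N/m^3$.

*The graph.* A variable shares clauses with fewer than $\chi$ other variables. Greedy coloring therefore partitions the variables into $\chi$ ordered *layers*, so that each clause has at most one variable per layer.

Cut each layer into *blocks* of $m^2\ell$ variables, with at most one smaller block per layer. The number $B$ of blocks satisfies $B\le m+\chi\le2m$. Cut each block into exactly $m^2$ possibly empty *cells* of at most $\ell$ variables.

The nodes are $o$, $t$, and two nodes $b^-,b^+$ for each block $b$. There are two kinds of arcs.

- Each cell of a block $b$ gives a *cell arc* from $b^-$ to $b^+$.
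- *Link arcs* go from $o$ to every $b^-$, from every $b^+$ to $t$, and from $b_1^+$ to $b_2^-$ whenever the layer of $b_1$ precedes that of $b_2$.

Then
$$|E|+2|V|\le Bm^2+B^2/2+6B+4\le m^3+(\chi+18)m^2\le(m+\chi+6)^3.$$
An $o$–$t$ path has at most $g=2\chi+1$ arcs. It is determined by its cell arcs, of which it has at most one per layer. Hence there are at most $(3m^3)^\chi$ such paths.

*Vectors on the arcs.* A block meets at most $\Delta m^2\ell$ clauses. So a clause shares a block with fewer than $D=\chi m^2\ell$ other clauses. Greedily assign each clause a *position* in $[D]$, so that clauses meeting a common block have different positions. Apply Lemma 13 to $D$. The resulting degree satisfies $D\le d\le4\chi N/m$.

For a clause $K$, let $P_K$ be the $o$–$t$ path through the cell arcs of its variables. For an assignment $\xi$ and an arc $e$, define $\mathbf u_e(\xi)\in\{0,1\}^d$ as follows. Its $p$-th coordinate is 1 exactly when there is a clause $K$ in position $p$ such that

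- $e$ lies on $P_K$, and
- if $e$ is a cell arc, the literal of $K$ whose variable lies in that cell is false under $\xi$.

For a cell arc, this vector depends only on the variables in the cell. For a link arc, it does not depend on $\xi$.

▶ **Claim 15.** *Some $o$–$t$ path has $\mathbf u_e(\xi)_p=1$ on all its arcs if and only if $\xi$ falsifies a clause in position $p$.*

Indeed, the paths $P_K$ of the clauses in position $p$ share no nodes other than $o$ and $t$. Their union therefore contains no further $o$–$t$ path. All arcs of $P_K$ have coordinate $p$ equal to 1 exactly when all literals of $K$ are false. This proves the claim.

*From vectors to field elements.* Set $\Gamma=2^g(3m^3)^\chi$ and $H=4\rho\Gamma$. By Lemma 13(a), for each $\mathbf u\in\{0,1\}^d$ there is an element $\omega(\mathbf u)\in H^{-1}\mathcal O_F$ with

$$\mathbf u_p<\sigma_p(\omega(\mathbf u))<\mathbf u_p+1/\Gamma\qquad(p\in[d]). \tag{7}$$

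We find these elements by scanning $\Lambda(2H)$. Define

$$\Phi(\xi)=\sum_P\prod_{e\in P}\omega(\mathbf u_e(\xi))\in H^{-g}\mathcal O_F,\qquad \mathcal T=H^{-g}\Lambda(H^g).$$

Thus $\mathcal T$ consists of the elements of $H^{-g}\mathcal O_F$ with all conjugates in $[-1,1]$. By (7), $0<\sigma_p(\Phi(\xi))<\Gamma$ for all $p$ and $\xi$.

▶ **Claim 16.** *The assignment $\xi$ satisfies $\varphi$ if and only if $\Phi(\xi)\in\mathcal T$.*

To see this, apply $\sigma_p$ to the sum defining $\Phi(\xi)$. All terms are positive. If a clause in position $p$ is falsified, Claim 15 gives a term whose factors all exceed 1, so $\sigma_p(\Phi(\xi))>1$. Otherwise every term has a factor below $1/\Gamma$, and its other factors are below 2. In that case
$$\sigma_p(\Phi(\xi))<(3m^3)^\chi\,2^{g-1}/\Gamma=1/2.$$
This proves the claim.

*From field elements to rationals.* Suppose that $\tau\in\mathcal T$ and $\Phi(\xi)\ne\tau$. Then $H^g(\Phi(\xi)-\tau)$ is a nonzero algebraic integer whose conjugates have absolute value at most $H^g(\Gamma+1)\le H^{g+1}$. The norm inequality yields

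$$|\sigma_1(\Phi(\xi))-\sigma_1(\tau)|\ge\gamma:=H^{-(g+1)d}. \tag{8}$$

Let $Q=4g\Gamma/\gamma$, which is an integer. For $\alpha\in F$, write $\langle\alpha\rangle=\lceil Q\sigma_1(\alpha)\rceil/Q$. Define the lists and intervals by

$$W_e=\{\langle\omega(\mathbf u_e(\xi))\rangle:\ \xi\text{ an assignment}\},\qquad I_\tau=\bigl[\langle\tau\rangle-\tfrac\gamma2,\ \langle\tau\rangle+\tfrac\gamma2\bigr]\quad(\tau\in\mathcal T).$$

The list elements lie in $(0,2]$ and the endpoints lie in $[-2,2]$. All of them are multiples of $1/Q$. A cell arc has at most $2^\ell$ list elements, and a link arc has one.

Each assignment $\xi$ induces a selection. Since the cells are disjoint, every selection arises in this way. Rounding changes each factor by at most $1/Q$, so the value of the selection differs from $\sigma_1(\Phi(\xi))$ by at most
$$(3m^3)^\chi\, g\,2^{g-1}/Q=\gamma/8.$$
Also $|\langle\tau\rangle-\sigma_1(\tau)|\le1/Q\le\gamma/8$.

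If $\Phi(\xi)=\tau$, the value is therefore within $\gamma/4$ of $\langle\tau\rangle$. Otherwise, by (8), it is at distance at least $3\gamma/4$. So the value lies in $I_\tau$ exactly when $\Phi(\xi)=\tau$. Claim 16 now gives property 3.

*Cost.* We have $\log H=O(\chi\log m)$, and hence
$$gd\log H=O(\chi^3N(\log m)/m),$$
with absolute constants. Both $Q$ and $|\mathcal T|$ are at most $H^{O(gd)}$. Up to a polynomial factor in $N$, the same bound covers constructing $F$, listing $\Lambda(2H)$ and $\Lambda(H^g)$, and enumerating the $2^\ell\le2^d$ assignments of each cell. A sufficiently large absolute constant $C$ gives the stated bounds. ◀

**Proof of Theorem 9.** Suppose that for some $\varepsilon\in(0,1)$, the excluded algorithms exist for infinitely many $s$. Let $k$ be arbitrary.

We use the sparsification lemma [13] in its bounded-occurrence form [6]. It provides $\Delta=\Delta(k,\varepsilon)$ such that every $k$-CNF formula on $N$ variables can be written, in time $2^{\varepsilon N/4}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N/4}$ $k$-CNF formulas on the same variables, each having at most $\Delta$ occurrences per variable.

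Put $\chi=k\Delta$ and $m=\lfloor s^{1/3}\rfloor-\chi-6$. As $s\to\infty$, we have $\mu\to0$ and $s/m^3\to1$. Fix one of the assumed values of $s$, large enough that
$$m>\chi,\qquad \mu\le\varepsilon/4,\qquad (1-\varepsilon)s\ge3,\qquad (1-\varepsilon)s/m^3\le1-3\varepsilon/4.$$

We may assume $N\ge m^3$. Apply Lemma 14 to each sparse formula. Then apply Lemma 12, with this $s$, to each interval. After padding with zero rows and columns if necessary, every resulting LCP has order $n$ with $2^{N/m^3}\le n=O(2^{N/m^3})$.

Multiplying $M$ and $q$ by $Q$ preserves the solutions. It makes the entries integers of absolute value at most $2Q\le2^N\le n^s$. Each instance can thus be written down and decided in time $O(n^{(1-\varepsilon)s})=O(2^{(1-3\varepsilon/4)N})$.

There are at most $2^{\varepsilon N/2}$ instances, and the original formula is satisfiable exactly when one of them has a solution with support size at most $s$. This solves $k$-SAT in time $2^{(1-\varepsilon/4)N}N^{O(1)}$ for every $k$, contradicting SETH. ◀

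## 4 Number fields

It remains to prove Lemma 13. We derive its two properties from a bound on the discriminant, and then construct fields satisfying that bound. The first argument is a Poisson summation estimate in the style of lattice transference theorems [3].

▶ **Lemma 17.** *If $F$ is totally real of degree $d$ and $\operatorname{disc}F\le\rho^d$, then every open axis-parallel cube of side $4\rho$ meets $\sigma(\mathcal O_F)$.*

**Proof.** Let $\mathcal L=\sigma(\mathcal O_F)$. Its dual lattice $\mathcal L^*$ is the image of the inverse different, a fractional ideal of norm $1/\operatorname{disc}F$. Hence

$$\prod_p|\eta_p|\ge\rho^{-d}\qquad(\eta\in\mathcal L^*\setminus\{0\}). \tag{9}$$

Applied to differences, (9) shows that each half-open cube $\prod_p[j_p/\rho,(j_p+1)/\rho)$ with $j\in\mathbb Z^d$ contains at most one point of $\mathcal L^*$.

Let $\psi$ be the density of a sum of four independent uniform variables on $[-\rho/2,\rho/2]$, and let $\Psi(x)=\prod_p\psi(x_p)$. Then $\Psi$ is continuous and vanishes outside $(-2\rho,2\rho)^d$. For $t\ne0$,
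$$0\le\widehat\psi(t)=\Bigl(\frac{\sin\pi\rho t}{\pi\rho t}\Bigr)^4\le(\pi\rho t)^{-2}\cdot\min\{1,(\pi\rho t)^{-2}\}.$$
Bound the product of the first factors by (9), and sum the product of the second factors cube by cube. This gives
$$\sum_{\eta\in\mathcal L^*\setminus\{0\}}\widehat\Psi(\eta)\le\pi^{-2d}\Bigl(2+2\sum_{j\ge1}(\pi j)^{-2}\Bigr)^d=\Bigl(\frac7{3\pi^2}\Bigr)^d<1=\widehat\Psi(0).$$

The periodization of $\Psi$ is continuous and has an absolutely convergent Fourier series. So for every $y\in\mathbb R^d$,
$$\sum_{x\in\mathcal L}\Psi(x-y)=\frac1{\det\mathcal L}\sum_{\eta\in\mathcal L^*}\widehat\Psi(\eta)e^{-2\pi i\,\eta\cdot y}>0.$$
Thus some point of $\mathcal L$ lies in $y+(-2\rho,2\rho)^d$. ◀

The cardinality bound in the next lemma also appears in [4, Lemma 3.3].

▶ **Lemma 18.** *Let a totally real field of degree $d$ be given by an integral basis whose multiplication table has $d^{O(1)}$ bits. For every integer $H\ge1$, the set $\Lambda(H)$ has at most $(2H+1)^d$ elements and can be listed in time $(2H)^{O(d)}$.*

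**Proof.** By the norm inequality and the AM–GM inequality, every nonzero vector of $\sigma(\mathcal O_F)$ has Euclidean length at least $\sqrt d$. If $\alpha\in\Lambda(H)$, then $\|\sigma(\alpha)\|_2\le H\sqrt d$. Every other element of the coset $\alpha+(2H+1)\mathcal O_F$ therefore has length at least $(H+1)\sqrt d$. So $\alpha$ is the unique shortest element of its coset, and there are $(2H+1)^d$ cosets.

Finding a shortest element of a coset is a closest vector problem, with the integral Gram matrix given by the trace form. It can be solved deterministically in time $2^{O(d)}$ times a polynomial in the input length [15]. Solve it for every coset, and keep the answers that lie in $\Lambda(H)$.

The last test takes polynomial time. From the multiplication table, one can compute a primitive element, its minimal polynomial, and its real roots to any required precision in polynomial time. ◀

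**Proof of Lemma 13.** By the Golod–Shafarevich theorem, some real quadratic field $F_1$ has an infinite 2-class field tower, unramified also at the infinite places (see [17]). Fix such a field. Let $\Omega$ be the union of its tower, and put $\rho=\lceil\sqrt{\operatorname{disc}F_1}\rceil$.

Every field $F$ of finite degree $d$ with $F_1\subseteq F\subset\Omega$ is totally real and has $\operatorname{disc}F=(\operatorname{disc}F_1)^{d/2}\le\rho^d$. By Lemmas 17 and 18, it suffices to construct such a field of the required degree, with a multiplication table of $d^{O(1)}$ bits. We start at $F_1$ and repeatedly double the degree.

Suppose that $F$ has been constructed. Call a quadratic extension $F'/F$ *good* if $F'$ is totally real and $\operatorname{disc}F'=(\operatorname{disc}F)^2$. Equivalently, the extension is unramified at all places. Every good extension lies in $\Omega$, by the definition of the tower. At least one exists, because the infinite pro-2 group $\operatorname{Gal}(\Omega/F)$ has an open subgroup of index two.

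Let $F'$ be good. By Lemma 17, there is $\beta\in\mathcal O_{F'}$ with all conjugates in $(-4\rho,4\rho)$, and with opposite signs under two embeddings that agree on $F$. Thus $\beta\notin F$. Let $\beta'$ be its conjugate over $F$. Then $\alpha=(\beta-\beta')^2$ is a totally positive element of $\Lambda(64\rho^2)\subseteq\mathcal O_F$, and $F'=F(\sqrt\alpha)$.

We may therefore search through the totally positive $\alpha\in\Lambda(64\rho^2)$. We discard those that are squares in $F$, which are the squares of elements of $\Lambda(8\rho)$. By Lemma 18, this takes time $2^{O(d)}$.

For each remaining $\alpha$, the order $\mathcal O_F[\sqrt\alpha]$ has discriminant
$$(\operatorname{disc}F)^2\,N_{F/\mathbb Q}(4\alpha)=2^{O(d)},$$
which we factor by trial division. Given an order and the prime factors of its discriminant, the ring of integers can be computed in polynomial time [5]. We can thus test each extension for goodness and keep the first good one.

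To prevent the representation from growing, apply LLL reduction [14] to the new integral basis with respect to the trace form. The product of the lengths of the reduced basis vectors is at most $2^{O(d^2)}\sqrt{\operatorname{disc}F'}$, and each length is at least 1. All their conjugates are therefore bounded by $2^{O(d^2)}$. By Cramer's rule, the new multiplication table has $d^{O(1)}$ bits, with an exponent independent of the step.

A doubling step takes time $2^{O(d)}$. Stopping at the first degree $d\ge D$ gives $d\le2D$ and total time $2^{O(D)}$. ◀
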